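# Sequential Estimation of the Mean of a Minification Process: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The number of observations needed to estimate the mean of a stationary sequence with prescribed risk depends on the correlations of the sequence. When these involve an unknown parameter, the number cannot be computed in advance. One may instead re-estimate the parameter after each observation and stop once the sample is as large as the current estimate demands. The question is then whether anything is lost in sample size or in risk.

For independent data, rules of this kind go back to Anscombe (1953), Robbins (1959) and Chow and Robbins (1965). Sriram (1987) treated the mean of an autoregression. For minification processes, Jacob (1998, Theorem 3.2.1) showed that asymptotically nothing is lost. His proof, the only one known to us, has four lemmas, on moments of the sample mean, tails of the stopping time, uniform integrability and uniform continuity in probability. It uses the Marcinkiewicz–Zygmund inequality, maximal inequalities and Anscombe's theorem. It also imports a fixed-sample central limit theorem and a consistency theorem from an earlier chapter (see also Balakrishna and Jacob, 2003).

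We give a shorter proof under weaker hypotheses. It rests on one observation: unless the data are independent, the estimator of the parameter is *exactly* correct after a time with geometric tails. The stopping time therefore equals a constant outside an event of exponentially small probability, and there are no fluctuations of a random index to control. For independent data, orthogonality suffices. The only limit theorem we quote is the classical fixed-sample central limit theorem of Newman (1980). It replaces the one Jacob imports and is needed only for asymptotic normality.

Exact recovery of a parameter from an extreme ratio is a known phenomenon. See Gaver and Lewis (1980) for exponential autoregressions, Davis and Resnick (1989) for max-ARMA processes, and Adke and Balakrishna (1992) for estimation of the mean in related models. The use of disjoint pairs of innovations in our Lemma 3.2 comes from Jacob's Lemma 3.2.2, where it gives approximate recovery. Our contribution is to use exact recovery to remove the random-index analysis.

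Section 2 describes the model. Section 3 contains the procedure, the theorem and its proof.

## 2. The Model and its Properties

Let \(Z_1,Z_2,\dots\) be iid, nonnegative and nondegenerate, and let \(X_0>0\) be independent of them. The minification process (Lewis and McKenzie, 1991) with parameter \(k>1\) is

\[
X_n=k\min(X_{n-1},Z_n),\qquad n\ge1. \tag{2.1}
\]

It is assumed stationary, with marginal distribution \(F\), mean \(\mu\) and variance \(\sigma^2\in(0,\infty)\). In particular, all \(X_n\) and \(Z_n\) are positive a.s. Iterating (2.1) gives

\[
X_n=\min(k^nX_0,\;k^nZ_1,\;k^{n-1}Z_2,\;\dots,\;kZ_n). \tag{2.2}
\]

With \(F\) held fixed, the quantity

\[
B(k)=1+2\sum_{j\ge1}\operatorname{Corr}(X_0,X_j)
\]

is a function of the parameter. As in Jacob (1998), \(B\) is taken to be a known, finite, continuous function on \((1,\infty)\), and \(k\) is estimated by

\[
\tilde k_n=\max_{1\le i\le n}X_i/X_{i-1}.
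\]

Any measurable convention for \(B(\tilde k_n)\) may be used when \(\tilde k_n\le1\).

We recall two standard facts. Random variables are *associated* if any two square-integrable, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance.

**Result 2.1** (Esary, Proschan and Walkup, 1967): Nondecreasing functions of independent random variables are associated.

**Result 2.2** (Newman, 1980): Let \(\{Y_n\}\) be strictly stationary, square integrable and associated, with \(s^2=\operatorname{Var}Y_0+2\sum_{j\ge1}\operatorname{Cov}(Y_0,Y_j)\in(0,\infty)\). Then \(n^{-1/2}\sum_{i=1}^n(Y_i-EY_i)\xrightarrow{d}\mathcal N(0,s^2)\).

## 3. Sequential Point Estimation of the Mean

Let \(\bar X_n=n^{-1}\sum_{i=1}^nX_i\). For a given \(A>0\), its risk is

\[
R_n=\frac{A}{\sigma^2}E(\bar X_n-\mu)^2 .
\]

Given a risk bound \(u>0\), let \(n_0\) be the least \(n\) with \(R_n\le u\). By Lemma 3.1 below, \(n_0\) is asymptotic to

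\[
\nu=AB(k)/u .
\]

Replacing \(k\) by its estimator leads to the stopping rule

\[
T=\inf\{n\ge m:\ n\ge AB(\tilde k_n)/u\}, \tag{3.1}
\]

where \(m=m_u\) is the initial sample size. The risk of the sequential estimator is \(R_T=A\sigma^{-2}E(\bar X_T-\mu)^2\).

**Theorem 3.1:** Suppose that \(EZ_1^r<\infty\) for some \(r>2\), and that \(m/\log(1/u)\to\infty\) and \(\limsup m/n_0\le1\) as \(u\to0\). Then, as \(u\to0\),

(i) \(T/n_0\to1\) a.s.;

(ii) \(E|T/n_0-1|\to0\);

(iii) \(\sqrt T(\bar X_T-\mu)\xrightarrow{d}\mathcal N(0,\sigma^2B(k))\);

(iv) \(R_T/R_{n_0}\to1\).

This contains Jacob's theorem, which assumes \(r=2p>4\) and \(m\ge u^{-1/(h+1)}\) with \(0<h<p-2\). His upper bound on \(m\) appears as \(O(u^{-1})\) in the statement and as \(m/n_0\to0\) in the proof. Since \(T\ge m\), our upper bound is necessary for (i).

The proof uses two lemmas and distinguishes two cases:

\[
\text{Case 1: } P(Z_2\ge kZ_1)>0,\qquad\qquad \text{Case 2: } Z_2<kZ_1\ \text{ a.s.}
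\]

Case 1 is the main one. Case 2 can occur only when \(Z_1\) is bounded away from both \(0\) and \(\infty\).

**Lemma 3.1:** As \(n\to\infty\), \(nR_n\to AB(k)\) and \(\sqrt n(\bar X_n-\mu)\xrightarrow{d}\mathcal N(0,\sigma^2B(k))\). As \(u\to0\), \(n_0/\nu\to1\).

**Proof:** By (2.2) and Result 2.1 the \(X_n\) are associated, so Result 2.2 gives the normal limit. The correlations are nonnegative, and hence

\[
nR_n=A\Big[1+2\sum_{j=1}^{n-1}(1-j/n)\operatorname{Corr}(X_0,X_j)\Big]
\]

increases from \(A\) to \(AB(k)\). Thus \(n_0\to\infty\), and \(R_{n_0}\le u<R_{n_0-1}\) gives \(n_0u\to AB(k)\). ∎

**Lemma 3.2:** Let \(\varepsilon=0\) in Case 1, and let \(\varepsilon>0\) be arbitrary in Case 2. There are a random integer \(\tau\ge2\) and a constant \(\rho\in(0,1)\), neither depending on \(u\), such that \(P(\tau\ge n)\le\rho^{n-2}\) for all \(n\) and, almost surely,

\[
|B(\tilde k_n)-B(k)|\le\varepsilon B(k)\quad\text{for all } n\ge\tau. \tag{3.2}
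\]

Moreover, in Case 2 the variables \(X_0,X_1,\dots\) are iid.

**Proof:** Take \(t\le k\) with \(a=P(Z_2<tZ_1)<1\), and let \(\tau\) be the first even \(i\ge2\) with \(Z_i\ge tZ_{i-1}\). Disjoint pairs of innovations are independent, so \(P(\tau\ge n)=a^{\lfloor(n-1)/2\rfloor}\). This gives the tail bound for any \(\rho\in(\sqrt a,1)\). Since \(X_{\tau-1}\le kZ_{\tau-1}\), we have for \(n\ge\tau\)

\[
k\ \ge\ \tilde k_n\ \ge\ \frac{X_\tau}{X_{\tau-1}}=\min\Big(k,\frac{kZ_\tau}{X_{\tau-1}}\Big)\ \ge\ \min\Big(k,\frac{Z_\tau}{Z_{\tau-1}}\Big)\ \ge\ t .
\]

In Case 1 choose \(t=k\). Then \(\tilde k_n=k\) for all \(n\ge\tau\), which proves (3.2).

In Case 2, (2.2) reduces to \(X_n=\min(k^nX_0,kZ_n)\). Therefore

\[
P(X_{n-1}<Z_n)=P(X_n\ne kZ_n)=P(k^nX_0<kZ_1)\to0 .
\]

By stationarity the left side does not depend on \(n\), so it is zero. Hence \(X_n=kZ_n\) a.s. for \(n\ge1\), and \(X_0,X_1,\dots\) are iid.

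Let \(\kappa\in(1,k]\) be the essential supremum of \(Z_2/Z_1\). Then \(X_n\le\kappa X_{n-1}\) a.s., so \(\tilde k_n\le\kappa\) and \(X_n=\kappa\min(X_{n-1},X_n/\kappa)\). The same process thus satisfies (2.1) with parameter \(\kappa\) and innovations \(X_n/\kappa\), whence \(B(\kappa)=B(k)\). By continuity, choose \(t\in(1,\kappa)\) with \(|B(s)-B(k)|\le\varepsilon B(k)\) for \(s\in[t,\kappa]\). This \(t\) has \(a<1\), and \(\tilde k_n\in[t,\kappa]\) for \(n\ge\tau\). So (3.2) holds. ∎

**Proof of Theorem 3.1**

Put \(N=\max(m,\lceil\nu\rceil)\). By Lemma 3.1 and the upper bound on \(m\), we have \(N/n_0\to1\) and \(R_N/R_{n_0}\to1\). It is therefore enough to prove the theorem with \(N\) in place of \(n_0\).

Take \(\varepsilon\le1/4\) and \(\tau\) as in Lemma 3.2. From time \(\tau\) on, the threshold \(AB(\tilde k_n)/u\) in (3.1) lies between \((1-\varepsilon)\nu\) and \((1+\varepsilon)\nu\). So \(T\) is finite a.s. If \(T>\tau\), the fact that sampling stops at \(T\) and not at \(T-1\) gives

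\[
\max(m,\lceil(1-\varepsilon)\nu\rceil)\le T\le\max(m,\lceil(1+\varepsilon)\nu\rceil).
\]

Thus, for all small \(u\),

\[
|T-N|\le\lceil\varepsilon\nu\rceil\le2\varepsilon N\quad\text{on }\{T>\tau\}. \tag{3.3}
\]

In Case 1 this says that **either \(T=N\) or \(m\le T\le\tau\)**.

*Parts (i) and (ii).* By (3.3) and \(T\ge m\),

\[
|T/N-1|\le2\varepsilon+\tau I(\tau\ge m).
\]

The last term tends to zero a.s. and in mean, because \(E\tau<\infty\) and \(m\to\infty\). Since \(\varepsilon\) is zero or arbitrarily small, (i) and (ii) follow.

*Parts (iii) and (iv).* Let \(D=\sqrt N(\bar X_T-\bar X_N)\). It suffices to prove that

\[
ED^2\to0. \tag{3.4}
\]

Indeed, \(\sqrt N(\bar X_T-\mu)\) then has the same limit law and the same limiting second moment as \(\sqrt N(\bar X_N-\mu)\). By Lemma 3.1, the second moments give (iv), and the limit law together with (i) gives (iii).

Since \(X_1\le kZ_1\), we have \(\|\bar X_n\|_r\le\|X_1\|_r<\infty\) for every \(n\). Split according to the value of \(T\) and apply Hölder's inequality, with \(\theta=1-2/r\):

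\[
\begin{aligned}
E[D^2I(T\le\tau)]&\le N\sum_{n\ge m}E\big[(\bar X_n-\bar X_N)^2I(\tau\ge n)\big]\\
&\le4N\|X_1\|_r^2\sum_{n\ge m}\rho^{\theta(n-2)}=O(N\rho^{\theta m}).
\end{aligned}
\]

This tends to zero, because \(N\le m+\nu+1\) and \(m/\log\nu\to\infty\). In Case 1, \(D=0\) on \(\{T>\tau\}\), so (3.4) holds and that case is finished.

In Case 2 the observations are iid. With \(S_n=\sum_{i=1}^n(X_i-\mu)\),

\[
S_T-S_N=\sum_{i\ge1}(X_i-\mu)\,[I(i\le T)-I(i\le N)].
\]

The bracket depends only on \(X_0,\dots,X_{i-1}\). As in Wald's second identity, the terms are therefore orthogonal, and \(E(S_T-S_N)^2=\sigma^2E|T-N|\). Now

\[
D=\frac{\sqrt N}{T}\Big[S_T-S_N-\frac{T-N}{N}S_N\Big].
\]

On \(\{T>\tau\}\), (3.3) gives \(|T-N|\le2\varepsilon N\) and \(T\ge N/2\). Hence

\[
E[D^2I(T>\tau)]\le8\sigma^2\big(E|T/N-1|+4\varepsilon^2\big).
\]

Let \(u\to0\), using (ii), and then let \(\varepsilon\to0\). This gives (3.4) and completes the proof. ∎

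**Remark 3.1:** The upper bound on \(m\) was used only to replace \(n_0\) by \(N\). Without it, and in particular for any \(m=O(u^{-1})\) satisfying the lower bound, (i)–(iv) hold with \(\max(m,n_0)\) in place of \(n_0\).

**Remark 3.2:** In Case 1 the proof gives more than (i): almost surely \(T=N\) for all small \(u\), and \(P(T\ne N)\le\rho^{m-2}\). In Case 2 the estimator need not even be consistent. For example, if \(Z_1\) is uniform on \([2,3]\) and \(k=2\), then \(\tilde k_n\le3/2\) for all \(n\). The original argument relies on consistency, whereas the proof above covers such models as well.
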